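# A Critical Dimension for the L² Consistency of Physics-Informed Neural Networks on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Chen and Lin study wide physics-informed neural networks (PINNs) for the Poisson equation on $\mathbb S^d$ with the solution prescribed at one point. They state that the population loss and the $L^2$ error both tend to zero for every bounded source. We show that the second statement is false in high dimension and locate the threshold.

We consider $d\ge2$ and the neural tangent kernel flow of any depth, trained on $N$ random samples up to a deterministic time $T\to\infty$ with $T=o(\sqrt N)$. With tanh, the error tends to zero for every bounded source if and only if $d\le6$. With erf or GELU the condition is $d\le5$, and with ReLU$^s$, $s\ge4$, there is no restriction. This classification also holds for sufficiently wide networks with one hidden layer. For the tanh kernel flow with $T=N^\alpha$, $0<\alpha<1/2$, the worst-case error has exact order $(\log N)^{(d-7)/2}$. If $d\ge8$, a generic continuous source sends this flow's error to infinity along a subsequence while the loss tends to zero.

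## 1 Introduction

On a closed manifold, the Poisson equation determines its solution up to a constant. Fixing the constant at one point gives the problem

$$\Delta u=f\ \text{ on }\mathbb S^d,\qquad u(p)=0. \tag{1}$$

For bounded $f$ with mean zero, (1) is well posed in every dimension: its solution $u^*$ is continuous and $\|u^*\|_\infty\le C\|f\|_\infty$. A PINN [2] approximates $u^*$ by training on a sampled version of the population loss

$$L(u)=u(p)^2+\|\Delta u-f\|_2^2. \tag{2}$$

Cheng, Chen and Lin [1] analyze this training through the neural tangent kernel (NTK) [3]. Their main application, Theorem 5.9, asserts that on spheres and tori both $L$ and the $L^2$ error vanish in the limit, for all bounded $f$. The $L^2$ assertion rests on their Lemma 3.9, which bounds the error by the loss on a domain with smooth boundary. For (1) that inequality fails when $d\ge4$. This alone does not decide the matter, since training may avoid the functions that have small loss and large error.

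*Question: In which dimensions, and for which activations, does a wide PINN trained on (2) converge to $u^*$ for every bounded source?*

Doumèche, Biau and Boyer [4] distinguish convergence of the loss from convergence of the function, and obtain the latter by Sobolev regularization. Universal consistency of physics-informed kernel methods is studied in [5]. The weakness of point constraints is familiar from finite elements [6] and semi-supervised learning [7], and weak control of constant shifts by PINN losses is examined in [8].

The closest lower bound we know is due to Hou and Li [9]. They design Sobolev-equivalent kernels for which the pointwise population bias of ridge regression, maximized over a Hölder ball, diverges. Our results concern the kernels of standard networks, hold for a single fixed source and the sampled algorithm, and have matching upper bounds.

The mechanism is classical. Sharp truncations of spherical harmonic expansions have Lebesgue constants of order $k^{(d-1)/2}$ [13, 17], so they can diverge at a point for fairly regular functions, as in the Pinsky phenomenon [14]. Smooth kernels are known to learn high frequencies slowly [10]. What matters here is how abruptly the learned frequencies end. For tanh, the flow learns degrees up to $k\asymp(\log t)^{3/2}$, with a transition band of width $h\asymp k^{1/3}$. The resulting error is $k^{-2}(k/h)^{(d-1)/2}$.

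### 1.1 Our contributions

(1) **Theorem 3.3** gives a necessary and sufficient condition for $L^2$ consistency, for a class of smooth activations that includes those in the first two rows of Table 1. On spheres, it shows that $d=5$ is the largest dimension in which the kernel flow satisfies the $L^2$ assertion of [1, Theorem 5.9] for all the activations allowed there.

(2) Wherever we prove consistency, we obtain uniform convergence. This includes dimensions in which the loss does not control the error.

(3) **Theorem 3.4** gives the exact order of the worst-case error, and **Theorem 5.2** transfers the classification to networks with one hidden layer.

| Activation | $L^2$ consistent for all bounded $f$ | Worst-case error at $T=N^\alpha$ |
|---|---|---|
| tanh, sigmoid, softplus, SiLU, arctan | iff $d\le6$ | $\asymp(\log N)^{(d-7)/2}$ |
| erf, GELU | iff $d\le5$ | $\asymp(\log N)^{(d-5)/2}$ |
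| ReLU$^s$, integer $s\ge4$ | always | not determined here |

Table 1: Results for the kernel flow, with $d\ge2$, any depth and $0<\alpha<1/2$. The loss tends to zero in every case.

## 2 Background

### 2.1 Spherical harmonics

Throughout, $d\ge2$, $\nu=(d-1)/2$, and $\mathbb S^d$ carries the uniform probability measure. A subscript $0$ on a function space means mean zero. Constants may depend on $d$, the activation, the depth, the noise variance and fixed exponents.

The harmonics of degree $k$ have $-\Delta$-eigenvalue $\mu_k=k(k+d-1)$ and form a space of dimension $d_k\asymp k^{d-1}$. The projection $g\mapsto g_k$ onto this space has kernel $d_kP_k(\langle x,y\rangle)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. We also write $P_k$ for the function $P_k(\langle p,\cdot\rangle)$. Then $|P_k|\le1$ and $\|P_k\|_2^2=1/d_k$ [17].

For $f\in L_0^\infty$, let $U$ be the mean-zero solution of $\Delta U=f$. Thus $u^*=U-U(p)$.

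### 2.2 Neural tangent kernel

We call $\sigma$ *admissible* if it is $C^3$, is not a polynomial, and $\sigma,\dots,\sigma'''$ are polynomially bounded. All activations below are admissible. As in [1], weights and biases are standard Gaussian. The NTK with $\ell\ge1$ hidden layers is $K=K^{\ell+1}$, where $G^1=K^1=1+\langle x,y\rangle$ and

$$G^{l+1}=1+\mathbb E[\sigma(g(x))\sigma(g(y))],\qquad K^{l+1}=G^{l+1}+K^l\,\mathbb E[\sigma'(g(x))\sigma'(g(y))]. \tag{3}$$

Here $g$ is a centered Gaussian process with covariance $G^l$. Adding a nonnegative constant at each layer, as in [1, (252)], affects none of our arguments.

Write $K=\sum_k\lambda_kd_kP_k(\langle x,y\rangle)$. Lemma B.2 shows that $\lambda_k>0$ and $\sum\lambda_k\mu_k^2d_k<\infty$. The reproducing kernel Hilbert space $\mathcal H$ has norm $\|u\|_{\mathcal H}^2=\sum\|u_k\|_2^2/\lambda_k$. It therefore contains all polynomials, and

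$$\|u\|_\infty+\|\Delta u\|_\infty\lesssim\|u\|_{\mathcal H}. \tag{4}$$

### 2.3 Physics-informed kernel gradient flow

Let $Y_1,\dots,Y_N$ be independent uniform points. Let $\varepsilon_j$ be i.i.d. centered noises of finite, possibly zero, variance, independent of the points. Set

$$\hat L(u)=u(p)^2+\frac1N\sum_{j=1}^N\big(\Delta u(Y_j)-f(Y_j)-\varepsilon_j\big)^2 .$$

The empirical and population flows start at zero and solve

$$\partial_t\hat u_t=-\nabla_{\mathcal H}\hat L(\hat u_t),\qquad \partial_tv_t=-\nabla_{\mathcal H}L(v_t).$$

## 3 Main Results

**Definition 3.1.** An activation has *type* $q\in(0,2]$ if, for some integer $j\ge1$,

$$\sigma^{(j)}(x)=\int_0^\infty\cos(\xi x)\varphi(\xi)\,d\xi,$$

where $\varphi\ge0$ is integrable and $\log(1/\varphi(\xi))\asymp\xi^q$ as $\xi\to\infty$. We then put

$$\gamma=\frac{2q}{2+q},\qquad d_*=1+\frac4\gamma=3+\frac4q.$$

Such activations are admissible. The following are examples, with $\varphi$ given up to a constant factor.

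- Type 1, with $d_*=7$: tanh ($j=1$, $\xi/\sinh(\pi\xi/2)$); sigmoid and softplus ($j=1$ and $j=2$, $\xi/\sinh\pi\xi$); SiLU ($j=2$, $\xi^2\cosh\pi\xi/\sinh^2\pi\xi$); arctan ($j=1$, $e^{-\xi}$).
- Type 2, with $d_*=5$: erf ($j=1$, $e^{-\xi^2/4}$); GELU ($j=2$, $(1+\xi^2)e^{-\xi^2/2}$).

**Assumption 3.2.** The stopping times $T=T_N$ are deterministic, $T_N\to\infty$, and $T_N=o(\sqrt N)$.

This covers the schedules $T\asymp N^\alpha$, $0<\alpha<1/3$, used in [1].

### 3.1 Necessary and sufficient conditions for L² consistency

**Theorem 3.3. (Critical dimension)** *Let $d\ge2$. Fix an admissible activation, a depth, and a schedule satisfying Assumption 3.2. Then $L(\hat u_T)\to0$ in probability for every $f\in L_0^\infty$. Moreover:*

*(1) Suppose that $d\le5$, or $\sigma(x)=x_+^s$ with an integer $s\ge4$, or $\sigma$ has type $q$ and $d<d_*$. Then $\|\hat u_T-u^*\|_\infty\to0$ in probability for every $f\in L_0^\infty$.*

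*(2) Suppose that $\sigma$ has type $q$ and $d\ge\max(6,d_*)$. Then there are $f\in L_0^\infty$ and $\delta>0$ such that $\mathbb P(\|\hat u_T-u^*\|_2>\delta)\to1$ along a subsequence of sample sizes.*

*(3) Suppose that $\sigma$ has type $q$, $r\ge0$ is an integer, and $d>d_*+2r/\gamma$. Then for every $f$ in a residual subset of $C_0^r(\mathbb S^d)$, we have $\|\hat u_T-u^*\|_2\to\infty$ in probability along a subsequence.*

For an activation of type $q$, exactly one of (1) and (2) applies.

### 3.2 Sharp error bound

**Theorem 3.4. (Worst-case error)** *Let $d\ge2$, let $\sigma$ have type $q$, and let $T\asymp N^\alpha$ with $0<\alpha<1/2$. At any depth and for all large $N$,*

$$\sup_{f\in L_0^\infty,\ \|f\|_\infty\le1}\mathbb E\|\hat u_T-u^*\|_2\ \asymp\ (\log N)^{(d-d_*)/2}.$$

*The same holds with the error measured in $\|\cdot\|_\infty$.*

## 4 Proof of the Main Theorems

The point constraint couples all the harmonics. We compare the coupled flow with the diagonal operator

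$$R_tf=\sum_{k\ge1}e^{-ta_k}U_k=U-\sum_{k\ge1}(1-e^{-ta_k})U_k,\qquad a_k=2\lambda_k\mu_k^2. \tag{5}$$

The last series has a continuous kernel, because $\sum a_kd_k<\infty$. The Green's function is integrable. Hence $R_tf$ is continuous and $R_tf(p)=\int\Gamma_tf$ for some $\Gamma_t\in L_0^1$.

**Lemma 4.1.** *For $f\in L_0^\infty$, we have $L(v_t)\to0$ and $\mathbb E\|\hat u_t-v_t\|_{\mathcal H}\lesssim(1+\|f\|_2)\,t/\sqrt N$.*

**Lemma 4.2.** *(1) If $\|R_tf\|_\infty\to0$, then $\|v_t-u^*\|_\infty\to0$.*

*(2) If $\sigma$ has type $q$, then*

$$\big\|v_t-u^*-(R_tf(p)-R_tf)\big\|_\infty\lesssim t^{-1/4}\|f\|_2 .$$

**Lemma 4.3.** *(1) If $d\le5$ or $\sigma=x_+^s$ with an integer $s\ge4$, then $\|R_tf\|_\infty\to0$ for each $f\in L_0^\infty$.*

*(2) If $\sigma$ has type $q$, then $\|R_tf\|_\infty\lesssim(\log t)^{(d-d_*)/2}\|f\|_\infty$ for large $t$.*

**Lemma 4.4.** *Let $\sigma$ have type $q$. For every large $t$ there is a mean-zero polynomial $f^t$ of degree $O((\log t)^{1/\gamma})$ such that*

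$$\|f^t\|_\infty\le1,\qquad R_tf^t(p)\gtrsim(\log t)^{(d-d_*)/2}.$$

*If $q<2$, then also $\|f^t\|_2\to0$.*

The first two lemmas are proved in Appendix A, and the others in Appendices C and D.

*Proof of Theorem 3.4.* Since $R_tf$ has mean zero, (4) and Lemmas 4.1 and 4.2(2) give

$$|R_Tf(p)|-E_N\le\|\hat u_T-u^*\|_2\le\|\hat u_T-u^*\|_\infty\le2\|R_Tf\|_\infty+E_N, \tag{6}$$

where $E_N\ge0$ and $\mathbb EE_N\lesssim(1+\|f\|_2)(T^{-1/4}+T/\sqrt N)$. For $T\asymp N^\alpha$ this remainder is polynomially small in $N$. Lemmas 4.3(2) and 4.4 give the two bounds. ∎

*Proof of Theorem 3.3.* Convergence of the loss follows from Lemma 4.1 and (4). Part (1) follows from Lemmas 4.1, 4.2(1) and 4.3.

For (3), Bernstein's inequality for spherical polynomials [17] gives $\|f^t\|_{C^r}\lesssim(\log t)^{r/\gamma}$. The norms of the functionals $f\mapsto R_{T_N}f(p)$ on $C_0^r$ therefore tend to infinity. By the Banach–Steinhaus theorem, $\limsup_N|R_{T_N}f(p)|=\infty$ on a residual set. Now apply (6), in which $E_N\to0$ in probability.

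For (2), the case $d>d_*$ follows from (3). Otherwise $d=d_*\ge6$, so $q<2$. Suppose that $R_{T_N}f(p)\to0$ for all $f\in L_0^\infty$. Then $\Gamma_{T_N}\to0$ weakly in $L^1$, so this sequence is uniformly integrable by the Dunford–Pettis theorem. The functions $f^{T_N}$ are uniformly bounded and tend to zero in measure. Hence $\int\Gamma_{T_N}f^{T_N}\to0$, contradicting Lemma 4.4. So $\limsup_N|R_{T_N}f(p)|>0$ for some $f$, and (6) applies. ∎

## 5 Results on PINN

Consider the network with one hidden layer and mirror initialization from [1]:

$$u_\vartheta(x)=\frac1{\sqrt{2m}}\sum_{i=1}^{2m}A_i\sigma(\langle W_i,x\rangle+B_i)+D.$$

Initially $D=0$, the triples $(A_i,W_i,B_i)$ with $i\le m$ are independent standard Gaussian, and triple $i+m$ equals $(-A_i,W_i,B_i)$. All parameters follow the gradient flow of $\hat L(u_\vartheta)$. The next lemma is a version of [1, Lemma 5.6], proved by the lazy-training argument of [18].

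**Lemma 5.1.** *Let $\sigma$ have type $q$, or let $\sigma=x_+^s$ with an integer $s\ge4$. For fixed data and $T$, we have $\|u_{\vartheta(T)}-\hat u_T\|_{C^2}\to0$ in probability as $m\to\infty$.*

*Proof.* Let $J_\vartheta$ be the derivative of $\vartheta\mapsto u_\vartheta\in C^2(\mathbb S^d)$. The network starts at zero and solves $\partial_tu=-J_\vartheta J_\vartheta^*\hat L'(u)$. The differential $\hat L'(u)$ is continuous and affine in $u$. It lies in the finite-dimensional span $V$ of the functionals $g\mapsto g(p)$ and $g\mapsto\Delta g(Y_j)$.

The energy identity gives $|\vartheta(t)-\vartheta(0)|^2\le T\hat L(0)$ for $t\le T$. With probability tending to one, all initial parameters have size at most $\log m$. The parameter gradient of one neuron is Lipschitz into $C^2$ on each ball, with a constant polynomial in the radius. Cauchy–Schwarz then gives

$$\sup_{t\le T}\|J_{\vartheta(t)}-J_{\vartheta(0)}\|=O\big(m^{-1/2}(\log m)^C\big).$$

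By the law of large numbers, $\|J_{\vartheta(0)}\|=O(1)$. By the same law in the separable space $C^2$, for each $\tau\in V$ the function $J_{\vartheta(0)}J_{\vartheta(0)}^*\tau$ tends to $x\mapsto\tau(K(x,\cdot))$. Thus the coefficients of the network's equation converge to those of the kernel flow, uniformly on $[0,T]$. Grönwall's inequality concludes the proof. ∎

Applying the lemma conditionally on the data, for each $N$, gives the following.

**Theorem 5.2. (Critical dimension for PINN)** *Let $\sigma$ be as in Lemma 5.1. Then Theorem 3.3 holds for the one-hidden-layer network $u_{\vartheta(T)}$ in place of $\hat u_T$, provided that $m\ge m_N$ for suitable thresholds $m_N$, which may depend on $f$ and the schedule.*

### 5.1 A positive example

Take $\sigma=\tanh$ and $d\in\{4,5,6\}$. Put

$$S_n=\sum_{k=1}^nd_k\mu_k^{-2},\qquad g^n=1-S_n^{-1}\sum_{k=1}^nd_k\mu_k^{-2}P_k.$$

Then $L(u^*+g^n)=1/S_n\to0$, whereas $\|g^n\|_2\ge1$. So the loss does not control the error. Nevertheless, the sufficiently wide trained network converges uniformly to $u^*$ for every bounded source.

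### 5.2 A negative example

Take $\sigma=\tanh$ and $T=N^{1/4}$. All hypotheses of [1, Theorem 5.9] hold, but its $L^2$ conclusion fails on $\mathbb S^7$ for some bounded source. On $\mathbb S^8$ the error is unbounded for a generic continuous source. On $\mathbb S^{8+3r}$ it is unbounded for a generic $C^r$ source.

*Remark 5.3.* Since $\|R_tf\|_2\to0$, Lemma 4.2(2) shows that the $L^2$ failure lies entirely in the additive constant. The uniform error cannot be repaired by any choice of constant: $R_tf$ has mean zero, so $\inf_c\|R_tf-c\|_\infty\ge|R_tf(p)|/2$.

## 6 Discussions and Conclusion

For the well-posed problem (1), the dimension and the activation decide whether a vanishing loss comes with a vanishing error. Among activations of type $q$, greater smoothness lowers $d_*$, and depth does not change it in the kernel limit. The divergence is logarithmic, so it may be hard to observe numerically.

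Our examples do not contradict the results of [1] on domains with smooth boundary. We have not treated the torus, stopping times outside Assumption 3.2, or deep networks of finite width.

## A Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* For $g\in\mathcal H$, convexity gives $\frac12\partial_t\|v_t-g\|_{\mathcal H}^2\le L(g)-L(v_t)$. As $L(v_t)$ is nonincreasing,

$$L(v_t)\le L(g)+\|g\|_{\mathcal H}^2/(2t).$$

Take $g=\sum_{k\le n}(U_k-U_k(p))$, for which $L(g)=\sum_{k>n}\|f_k\|_2^2$. Letting $t$ and then $n$ tend to infinity proves $L(v_t)\to0$.

The vector $\xi_t=\nabla_{\mathcal H}\hat L(v_t)-\nabla_{\mathcal H}L(v_t)$ is an average of $N$ independent centered vectors. By (4) and $\|\Delta v_t-f\|_2\le\|f\|_2$, we have $\mathbb E\|\xi_t\|_{\mathcal H}^2\lesssim(1+\|f\|_2^2)/N$. If $\hat A\succeq0$ is the Hessian of $\hat L$, then

$$\hat u_t-v_t=-\int_0^te^{-(t-s)\hat A}\xi_s\,ds .$$

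The exponential is a contraction, which gives the second claim. ∎

*Proof of Lemma 4.2.* Put $z(t)=v_t(p)$ and $b_k=2\lambda_kd_k$, so that $\sum b_k<\infty$. Let $\bar v(t)$ be the mean of $v_t$. Projecting the flow onto each degree gives

$$\bar v'=-b_0z,\qquad \partial_t(v_t)_k=-a_k\big((v_t)_k-U_k\big)-b_kzP_k\quad(k\ge1).$$

Define $z_k(t)=\int_0^te^{-a_k(t-s)}z(s)\,ds$ and $Z_t=\sum_{k\ge1}b_kz_k(t)P_k$. Then

$$v_t-u^*=\bar v(t)+U(p)-R_tf-Z_t. \tag{7}$$

Evaluating at $p$ gives

$$z(t)=\bar v(t)+U(p)-R_tf(p)-Z_t(p). \tag{8}$$

The norm $\|\partial_tv_t\|_{\mathcal H}$ is nonincreasing because $L$ is a convex quadratic, and the integral of its square is at most $L(0)=\|f\|_2^2$. Since $|\bar v'|\le\sqrt{\lambda_0}\,\|\partial_tv_t\|_{\mathcal H}$, we obtain

$$|z(t)|+|\bar v'(t)|\lesssim t^{-1/2}\|f\|_2. \tag{9}$$

*Part (2).* From $e^{-x}\le x^{-3/4}$ and (9) we get $|z_k(t)|\lesssim a_k^{-3/4}t^{-1/4}\|f\|_2$. Lemma B.2(3) gives $\sum_{k\ge1}b_ka_k^{-3/4}<\infty$, so $\|Z_t\|_\infty\lesssim t^{-1/4}\|f\|_2$. Subtracting (8) from (7) proves the claim.

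*Part (1).* Integration by parts gives

$$I_k(t):=-b_0z_k(t)=\bar v(t)-a_k\int_0^te^{-a_k(t-s)}\bar v(s)\,ds .$$

Thus (8) becomes

$$\bar v+\frac{\bar v'}{b_0}+\sum_{k\ge1}\frac{b_k}{b_0}I_k=R_tf(p)-U(p). \tag{10}$$

The right side is continuous and tends to $-U(p)$, so it is bounded. At a positive maximum of $\bar v$ over an interval $[0,t_1]$, we have $\bar v'\ge0$ and $I_k\ge0$. Hence (10) bounds $\bar v$ from above, and the same argument bounds it from below.

Choose $t_j\to\infty$ with $\bar v(t_j)\to\limsup\bar v$. Then $\liminf_jI_k(t_j)\ge0$ for each $k$, and $|I_k|\le2\sup|\bar v|$. Fatou's lemma, (9) and (10) give $\limsup\bar v\le-U(p)$. Symmetrically, $\liminf\bar v\ge-U(p)$.

So $\bar v\to-U(p)$, and consequently each $I_k\to0$. Dominated convergence gives $\|Z_t\|_\infty\to0$, and (7) finishes the proof. ∎

## B Spectrum of the NTK

We use the Hermite expansion of network kernels [11, 12]. Because of the biases, the natural variable is $\rho=(1+\langle x,y\rangle)/2$.

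**Lemma B.1.** *We have $K=\sum_nw_n\rho^n$, where $w_n\ge0$, infinitely many $w_n$ are positive, and $\sum n^2w_n<\infty$. For large $n$:*

- *if $\sigma=x_+^s$, then $w_n+w_{n+1}\ge n^{-C}$;*
- *if $\sigma$ has type $q$, then $e^{-Cn^{q/2}}\le w_n+w_{n+1}\le e^{-cn^{q/2}}$.*

*Proof.* Fix $\omega>0$. For standard Gaussian $X$, let $c_n(F)=\mathbb E[F(\omega X)\mathrm{He}_n(X)]/\sqrt{n!}$. Integration by parts gives $c_n(F')=\sqrt{n+1}\,c_{n+1}(F)/\omega$. Hence $\sum n^2(c_n(\sigma)^2+c_n(\sigma')^2)<\infty$. Infinitely many terms are nonzero, as $\sigma$ is not a polynomial.

For $\sigma=x_+^s$ and $n>s$, we have $c_n(\sigma)=\omega^ss!\,\mathrm{He}_{n-s-1}(0)/\sqrt{2\pi\, n!}$. Its square has order $n^{-s-3/2}$ when $n-s-1$ is even.

For type $q$, write $n=l+j$ and $\pi_l(x)=e^{-x}x^l/l!$. Inserting Definition 3.1 into $c_n(\sigma)=\omega^n\mathbb E\sigma^{(n)}(\omega X)/\sqrt{n!}$ gives

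$$|c_n(\sigma)|=\omega^j\sqrt{l!/n!}\;|\cos(l\pi/2)|\int_0^\infty\pi_l(\omega^2\xi^2)^{1/2}\varphi(\xi)\,d\xi .$$

We have $\pi_l\le1$ everywhere, $\pi_l(x)\le(\sqrt e/2)^l$ for $x\le l/2$, and $\pi_l(x)\gtrsim l^{-1/2}$ for $|\sqrt x-\sqrt l|\le1$. Therefore $\log(1/|c_n(\sigma)|)\asymp n^{q/2}$ for large even $l$, while $c_n(\sigma)=0$ for odd $l$.

By Mehler's formula, the expectations in (3) equal

$$\sum_nc_n(F)^2(G^l/\omega^2)^n,\qquad F\in\{\sigma,\sigma'\},\quad\omega^2=G^l(x,x). \tag{11}$$

Since $G^1=2\rho$, all coefficients in $\rho$ are nonnegative. Coefficientwise, $K^2\ge\sum c_n(\sigma)^2\rho^n$ with $\omega=\sqrt2$, and $K^{l+1}$ dominates $K^l$ times a positive monomial. This proves the lower bounds.

Finite second moments, and coefficient bounds of the form $Ce^{-cn^{q/2}}$, are preserved by sums and products of series. It remains to treat the composition (11). After normalization, it is the generating function of a random sum $S=X_1+\dots+X_M$ with i.i.d. terms independent of $M$. Finite second moments pass to $S$.

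Suppose that $M$ and $X_1$ have tails $O(e^{-cn^{q/2}})$. Put $\tau=c'n^{q/2-1}$ with $c'$ small. Since $q\le2$,

$$\mathbb E[e^{\tau X_1};X_1\le n]\le1+\tau\,\mathbb E\big[X_1e^{c'X_1^{q/2}}\big]\le e^{C\tau}.$$

Consequently

$$\mathbb P(S\ge n)\le\mathbb P(M>\delta n)+\delta n\,\mathbb P(X_1>n)+e^{-\tau n(1-C\delta)}.$$

Taking $\delta=1/(2C)$ gives a tail of the required form. ∎

From now on, $\nabla x_k=x_{k+1}-x_k$.

**Lemma B.2.** *(1) The $\lambda_k$ are positive and nonincreasing, and $\sum\lambda_k\mu_k^2d_k<\infty$.*

*(2) For fixed $\beta\in(0,1)$, $A>0$ and $i\ge1$, and for large $k$,*

$$|\nabla^i\lambda_k|\lesssim k^{(\beta-1)i}\lambda_k+e^{-Ak^\beta}\lambda_{\lfloor k/2\rfloor}.$$

*(3) Let $k$ be large. If $\sigma=x_+^s$, then $\lambda_k\ge k^{-C}$. If $\sigma$ has type $q$, then*

$$\log(1/\lambda_k)\asymp k^\gamma,\qquad a_{k+1}\le(1-ck^{\gamma-1})a_k. \tag{12}$$

*Proof.* Let $\Lambda_n(k)$ be the eigenvalue of the kernel $\rho^n$ in degree $k$, so that $\lambda_k=\sum_nw_n\Lambda_n(k)$. It vanishes for $k>n$. For $k\le n$, the Funk–Hecke and Rodrigues formulas give

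$$\Lambda_n(k)=\frac{\Gamma(d)}{\Gamma(d/2)}\,\frac{n!\,\Gamma(n+d/2)}{(n-k)!\,\Gamma(n+k+d)}.$$

Thus $\Lambda_n(0)\asymp(n+1)^{-d/2}$ and

$$\nabla\Lambda_n(k)=-\eta_n(k)\Lambda_n(k),\qquad\eta_n(k)=\frac{2k+d}{n+k+d}. \tag{13}$$

Multiplying the factors $1-\eta_n$ gives

$$\Lambda_n(k)\le\Lambda_n(l)\,e^{-(k^2-l^2)/(2n+d)}\qquad(l\le k), \tag{14}$$

$$\Lambda_n(k)\ge\Lambda_n(0)\,e^{-2\mu_k/n}\qquad(n\ge4k+2d). \tag{15}$$

*Part (1).* Positivity and monotonicity are now clear. By (14), $\sum_k\Lambda_n(k)\mu_k^2d_k\lesssim(n+1)^2$, and Lemma B.1 gives summability.

*Part (2).* Split the sum over $n$ at $\delta k^{2-\beta}$. Below this threshold, (14) gives, for small $\delta$,

$$|\nabla^i\Lambda_n(k)|\le2^i\Lambda_n(k)\le2^ie^{-Ak^\beta}\Lambda_n(\lfloor k/2\rfloor).$$

Above it, on $[k,k+i]$ we have $\eta_n\lesssim k^{\beta-1}$ and $|\nabla^l\eta_n|\lesssim n^{-l}\lesssim k^{(\beta-1)(l+1)}$ for $l\ge1$. Induction with (13) and the Leibniz rule gives $|\nabla^i\Lambda_n(k)|\lesssim k^{(\beta-1)i}\Lambda_n(k)$. Summing against $w_n$ proves (2).

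*Part (3).* For $x_+^s$, apply (15) and Lemma B.1 with $n\asymp k^2$. For type $q$, apply them with $n$ near $8k^{2-\gamma}$. Since $(2-\gamma)q/2=\gamma$, this gives $\lambda_k\ge e^{-Ck^\gamma}$.

For a large constant $B$, the terms with $n>Bk^{2-\gamma}$ therefore contribute at most $\lambda_k/2$ to $\lambda_k$. The other terms have $\eta_n(k)\gtrsim k^{\gamma-1}$. By (13), $\lambda_{k+1}\le(1-ck^{\gamma-1})\lambda_k$, and iteration gives $\lambda_k\le e^{-c'k^\gamma}$. Finally, $\mu_{k+1}^2/\mu_k^2=1+O(1/k)$ gives the claim for $a_k$. ∎

## C Proof of Lemma 4.3

### C.1 A multiplier estimate

For a finitely supported sequence $\psi$, let $[\psi](\theta)=\sum_k\psi_kd_kP_k(\cos\theta)$, viewed as a zonal function on the sphere. Its $L^1$ norm bounds the operator $f\mapsto\sum\psi_kf_k$ on $L^\infty$. The function $\Phi(\theta)=\theta^{-\nu-1}(\pi-\theta)^{-\nu}$ is integrable on the sphere, whose measure is proportional to $\sin^{2\nu}\theta\,d\theta$.

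**Lemma C.1.** *Let $\psi$ be supported in $[n/2,8n]$, with $n$ large. Then $|[\psi]|\lesssim n^\nu\|\nabla\psi\|_{\ell^1}\Phi$. If $1\le h\le n$ and $\|\nabla^i\psi\|_{\ell^1}\le Ah^{1-i}$ for $1\le i\le d$, then $\|[\psi]\|_1\lesssim A(n/h)^\nu$.*

*Proof.* We use repeated summation by parts, as in [15]. In terms of Jacobi polynomials, let

$$Q_k^j=\frac{\Gamma(k+d-1+j)}{\Gamma(k+d/2)}P_k^{(d/2-1+j,\,d/2-1)}(\cos\theta).$$

Then $d_kP_k(\cos\theta)=c_d(2k+d-1)Q_k^0$. By [16, (4.5.3) and Theorem 7.32.2],

$$\sum_{l\le k}(2l+d-1+j)Q_l^j=Q_k^{j+1},\qquad|Q_k^j|\lesssim k^{\nu+j-1}\theta^{-\nu-j}(\pi-\theta)^{-\nu}.$$

Set $\psi^0=\psi$ and $\psi_k^{j+1}=-\nabla\psi_k^j/(2k+d+j)$. Summation by parts gives $[\psi]=c_d\sum_k\psi_k^j(2k+d-1+j)Q_k^j$. For $j\ge1$, the Leibniz rule gives $\|\psi^j\|_{\ell^1}\lesssim\sum_{i=1}^jn^{i-2j}\|\nabla^i\psi\|_{\ell^1}$. Hence

$$|[\psi](\theta)|\lesssim n^\nu\theta^{-\nu-j}(\pi-\theta)^{-\nu}\sum_{i=1}^jn^{i-j}\|\nabla^i\psi\|_{\ell^1}.$$

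The case $j=1$ is the first claim. For the second, use $j=1$ when $\theta<1/h$ and $j=d$ otherwise:

$$\|[\psi]\|_1\lesssim An^\nu\Big(\int_0^{1/h}\theta^{\nu-1}d\theta+h^{1-d}\int_{1/h}^\pi\theta^{\nu-d}d\theta\Big)\lesssim A(n/h)^\nu.\qquad∎$$

We also need a discrete chain rule. Suppose that $x_k\ge0$, $0\le y\le1+x_k$, $h$ is large, and $|\nabla^lx_k|\lesssim h^{-l}y$ for $1\le l\le d$. Then

$$|\nabla^ie^{-x_k}|\lesssim h^{-i}y\,e^{-x_k/4},\qquad1\le i\le d. \tag{16}$$

Indeed, let $X$ be the polynomial of degree at most $i$ with $X(l)=x_{k+l}$ for $0\le l\le i$. Newton's formula gives $|X^{(l)}|\lesssim h^{-l}y$ for $l\ge1$, and $X\ge(x_k-1)/2$, on $[0,i]$. The difference in (16) is a value of $(e^{-X})^{(i)}$ on this interval, so the ordinary chain rule proves (16).

### C.2 Frequency decomposition

Put $x_k=ta_k$ and $\kappa=\min\{k\ge1:x_k\le k\}$. Then $\kappa\to\infty$ as $t\to\infty$. For type $q$, (12) gives

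$$\kappa\asymp(\log t)^{1/\gamma},\qquad\kappa^{\gamma\nu-2}\asymp(\log t)^{(d-d_*)/2}. \tag{17}$$

The multiplier of $-R_t$ is $e^{-x_k}/\mu_k$, $k\ge1$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Split the multiplier with the following partition of unity:

- the low part, with cutoff $\chi(2k/\kappa)$;
- the middle part, with cutoff $\chi(k/(4\kappa))-\chi(2k/\kappa)$;
- the high blocks, with cutoffs $\chi(k/n)-\chi(2k/n)$ for $n=8\kappa,16\kappa,\dots$

*Low part.* Its kernel has $L^1$ norm at most $\sum_{1\le k<\kappa}d_ke^{-x_k}$. Here $x_k>k$, so the sum tends to zero by dominated convergence. For type $q$ and small $c$, we have $x_k\ge\sqrt t$ when $k\le c\kappa$. The sum is then $O(\kappa^{-2})$.

*High blocks.* Fix a small $\beta>0$. For $k\ge2\kappa$ we have $t\lambda_{\lfloor k/2\rfloor}\le t\lambda_\kappa\le1$. Lemma B.2(2) and the Leibniz rule give

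$$|\nabla^ix_k|\lesssim k^{(\beta-1)i}(1+x_k). \tag{18}$$

By (16), the block at scale $n$ satisfies the hypothesis of Lemma C.1 with $h=n^{1-\beta}$ and $A\asymp n^{\beta-2}$. Summing over $n$, the high part has $L^1$ norm $O(\kappa^{-2+\beta(\nu+1)})$. This tends to zero. For type $q$, we can choose $\beta$ so that it is $O(\kappa^{\gamma\nu-2})$.

*Middle part.* Call this multiplier $\psi$. Since $\lambda_k$ is nonincreasing, the upward variation of $\log x_k$ over $[\kappa/4,9\kappa]$ is $O(1)$. The function $s\mapsto\exp(-e^s)$ is monotone, bounded and Lipschitz, so $e^{-x_k}$ has total variation $O(1)$ there. Thus $\|\nabla\psi\|_{\ell^1}\lesssim\kappa^{-2}$, and

$$|[\psi]|\lesssim\kappa^{\nu-2}\Phi. \tag{19}$$

If $d\le4$, then (19) gives $\|[\psi]\|_1\to0$.

If $d=5$, then $\Phi\in L^{3/2}(\mathbb S^5)$. By (19), the middle operators are uniformly bounded from $L^3$ to $L^\infty$. They eventually annihilate each polynomial, and polynomials are dense in $L^3$. So their values on any fixed bounded $f$ tend to zero uniformly.

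If $\sigma=x_+^s$, then $\lambda_k\ge k^{-C}$, and the last term in Lemma B.2(2) is absorbed by the first. Hence (18) holds for all large $k$, and the middle part obeys the same estimate as a high block. This completes part (1) of Lemma 4.3.

If $q=2$, then $\gamma=1$, and (19) gives $\|[\psi]\|_1\lesssim\kappa^{\gamma\nu-2}$.

If $q<2$, put $h=\kappa^{1-\gamma}$ and apply Lemma B.2(2) with $\beta=\gamma$ and $A$ large. By (12), its last term is again absorbed, so $|\nabla^lx_k|\lesssim h^{-l}x_k$ on $[\kappa/4,9\kappa]$. Also by (12), each dyadic interval contains $O(h)$ of these values $x_k$. Applying (16) with $y=x_k$ and summing over this range,

$$\sum_k|\nabla^ie^{-x_k}|\lesssim h^{-i}\sum_kx_ke^{-x_k/4}\lesssim h^{1-i}.$$

The cutoff divided by $\mu_k$ has $l$-th differences $O(\kappa^{-2-l})$. Thus $\|\nabla^i\psi\|_{\ell^1}\lesssim\kappa^{-2}h^{1-i}$, and Lemma C.1 gives $\|[\psi]\|_1\lesssim\kappa^{\gamma\nu-2}$. With (17), this proves part (2). ∎

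## D Proof of Lemma 4.4

Set $M=2^{d+3}$, and let $k$ be the largest index with $ta_k\ge M$. By (12), $k\asymp(\log t)^{1/\gamma}$. Let $h=2\lceil Bk^{1-\gamma}\rceil$. If the constant $B$ is large, then $ta_{k+1}<M$ and (12) imply $ta_l\le1/M$ for all $l\ge k+h$. Note that $h/k\to0$. Define

$$F=\sum_{i=0}^d(-1)^i\binom diP_{k+ih}.$$

At time $t$ the flow has nearly learned the first term of $F$ and has barely begun on the others. Indeed,

$$R_tF(p)=-\sum_{i=0}^d(-1)^i\binom di\frac{e^{-ta_{k+ih}}}{\mu_{k+ih}}.$$

Since $\mu_{k+ih}/\mu_k\to1$ and $\sum_{i\ge1}(-1)^i\binom di=-1$, for large $t$ we have

$$|\mu_kR_tF(p)-1|\le e^{-M}+2^d/M+o(1)\le\tfrac12. \tag{20}$$

We claim that the terms of $F$ nearly cancel everywhere:

$$\|F\|_\infty\lesssim(h/k)^\nu. \tag{21}$$

As $h$ is even, $F$ is even or odd. It therefore suffices to consider points at distance $\theta\le\pi/2$ from $p$. Laplace's integral for $P_k$ [16] gives

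$$F=c_d\int_0^\pi\zeta^k(1-\zeta^h)^d\sin^{d-2}\phi\,d\phi,\qquad\zeta=\cos\theta+\mathrm i\sin\theta\cos\phi,$$

where $c_d$ normalizes the weight. Here $|\zeta|\le1$ and $|1-\zeta|\le\theta$, so $|F|\le(h\theta)^d$. This proves (21) for $\theta\le1/k$.

For $\theta\ge1/k$, use $\zeta$ as the variable of integration:

$$|F|=c_d(\sin\theta)^{2-d}\Big|\int_{e^{-\mathrm i\theta}}^{e^{\mathrm i\theta}}\zeta^k(1-\zeta^h)^d(1-2\zeta\cos\theta+\zeta^2)^{\nu-1}d\zeta\Big|.$$

The integrand is holomorphic in the unit disc, and it is integrable at the endpoints because $\nu>0$. As in Stieltjes's representation of the Legendre polynomials, we move the path to the two radii $\zeta=(1-y)e^{\pm\mathrm i\theta}$, $0\le y\le1$. On these radii,

$$|1-2\zeta\cos\theta+\zeta^2|=y\sqrt{y^2+4(1-y)\sin^2\theta}\asymp y(y+\theta),$$

$$|1-\zeta^h|^d\lesssim|1-\zeta^h|^\nu\le h^\nu(y+\theta)^\nu.$$

Since $2\nu-1=d-2\ge0$ and $1/\theta\le k$, it follows that

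$$|F|\lesssim h^\nu\int_0^\infty e^{-ky}y^{\nu-1}(1+ky)^{d-2}dy\lesssim(h/k)^\nu.$$

This proves (21).

Finally, put $f^t=c(k/h)^\nu F$, with $c>0$ small enough that $\|f^t\|_\infty\le1$. This polynomial has mean zero and degree at most $2k$. By (20),

$$R_tf^t(p)\gtrsim k^{\gamma\nu-2}\asymp(\log t)^{(d-d_*)/2}.$$

Since $\|P_l\|_2\asymp l^{-\nu}$, we also have $\|f^t\|_2\lesssim h^{-\nu}$, which tends to zero when $q<2$. ∎
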